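\documentclass[english,aps,twocolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{A short derivation of the gap-ratio distributions for mixed Wigner surmises\\
of up to 4 eigenvalues and non-negative integer $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, which can be checked by hand, of Fremling's exact gap-ratio
distributions for two independent pairs of Gaussian eigenvalues with a common index
$\beta=1,2,3,4$. The original derivation is a computer-algebra recursion over products
of error functions. Here Ptolemy's identity sums the orderings of the levels, and one
integration by parts gives a recurrence for the only non-Gaussian integral.
The argument yields an elementary closed form for every mixed Wigner surmise with three
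or four eigenvalues, non-negative integer indices, and a common Gaussian factor.
\end{abstract}
\maketitle

\section{Introduction}

The levels of a chaotic quantum system are expected to repel each other like the
eigenvalues of a matrix from the Gaussian orthogonal, unitary, or symplectic ensemble
(GOE, GUE, GSE)~\cite{BGS}. An unresolved symmetry hides part of this repulsion, because
the observed spectrum is then a union of independent spectra. Two equal sectors give the
statistics known as $2\times$GOE, $2\times$GUE, and $2\times$GSE.

A convenient probe, which needs no unfolding, is the ratio $r$ of two consecutive
gaps~\cite{OH}. Atas \emph{et al.}\ found its distribution for a single block of
three~\cite{Atas} and of four~\cite{AtasB} eigenvalues. Giraud \emph{et al.}~\cite{Giraud}
built surmises for several large blocks from the three-level law.
Fremling~\cite{Fremling} instead solved small mixtures exactly. The main result of that
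work is the set of four distributions $P_{\beta,\beta}^{2,2}(r)$, $\beta=1,2,3,4$, for two
blocks of two levels. They were obtained by integrating out the eigenvalues one at a time,
for each ordering and each ratio. This creates products of error functions, which a
program removes by recursive partial integration, a search for total derivatives, auxiliary
integrals, and Euler substitutions.

This paper proves the same formulas without a computer and without error functions.
We sum over the orderings before integrating, and we remove the center and the scale of the
spectrum first. One integral is then left, and one recurrence reduces it to two terms.
For equal $\beta$, the integrand is a power sum of three linear functions, one of which is
the sum of the other two. Each case then takes a few lines.

The tools are old. Removing the center and the scale is the method of
Ref.~\onlinecite{AtasB}, Eqs.~(52)--(59). That work treats a single block, and quotes the
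value of the last integral for $\beta=2$ without showing its evaluation. Our recurrence is
the textbook reduction formula for powers of a quadratic, that is, for truncated moments of
Student's $t$ distribution. The algebraic identities are those of Ptolemy and Candido. The
latter has also been applied to the gaps of three levels~\cite{Duarte}. What is new here is
their use for the four-level mixtures, and the two-term formulas that result.

\begin{table*}[t]
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|l|l|}
\hline
 & $D$ & $c$ & \multicolumn{1}{c|}{$X$} & \multicolumn{1}{c|}{$Y$}\\
\hline
$P_{1,1}^{2,2}$ & 2 & $8/3$ & $3\delta t$ & $\delta$\\
$P_{2,2}^{2,2}$ & 4 & $8/\pi$ & $20\gamma^2$ & $b(3\gamma-4)$\\
$P_{3,3}^{2,2}$ & 6 & $4/9$ & $35\delta[10,20,13,-13,-20,-10]_r$ & $\delta[188,282,128,51,41]_r$\\
$P_{4,4}^{2,2}$ & 8 & $80/(243\pi)$ & $504\gamma(7\gamma^3+\eta^2)$ & $b[1910,-5217,4698,-1701]_\gamma$\\
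\hline
$P_0^4$ & 0 & $12/\pi$ & $1$ & $0$\\
$P_1^4$ & 6 & $64/9$ & $-35r\delta\eta$ & $r\delta(29\gamma-21)$\\
\hline
$P_{1,0}^{3,1}$ & 3 & $32\sqrt2/(27\pi)$ & $8\delta[1,10,1]_r$ & $\delta(5r+7)$\\
$P_{2,0}^{3,1}$ & 6 & $8/(27\pi)$ & $280(8\gamma^3-\eta^2)$ & $b[74,387,-252]_\gamma$\\
$P_{3,0}^{3,1}$ & 9 & $2^{14}\sqrt2/(178605\pi)$ & $160\delta[44,154,175,1476,2710,$ & $\delta[2552,7656,20446,57964,$\\
 & & & $\qquad\quad 1476,175,154,44]_r$ & $\qquad 76511,50405,18972,3814]_r$\\
\hline
$P_{0,1}^{2,2}$ & 1 & $2\sqrt2/\pi$ & $4\delta$ & $1$\\
$P_{0,2}^{2,2}$ & 2 & $2/\pi$ & $24\gamma$ & $b$\\
$P_{0,3}^{2,2}$ & 3 & $8\sqrt2/(9\pi)$ & $4[8,12,15,10]_r$ & $11\gamma-3$\\
$P_{0,4}^{2,2}$ & 4 & $4/(3\pi)$ & $120\gamma^2$ & $b(8\gamma+1)$\\
$P_{1,2}^{2,2}$ & 3 & $16\sqrt2/(27\pi)$ & $4[20,40,13,2]_r$ & $[23,21,7]_r$\\
$P_{1,3}^{2,2}$ & 4 & $1/9$ & $40\delta t[8,11,8]_r$ & $\delta[126,81,61]_r$\\
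$P_{1,4}^{2,2}$ & 5 & $128\sqrt2/(405\pi)$ & $6[84,266,328,238,41,-6]_r$ & $[201,386,387,190,33]_r$\\
$P_{2,3}^{2,2}$ & 5 & $32\sqrt2/(135\pi)$ & $12[68,170,140,82,25,10]_r$ & $[334,668,453,95,25]_r$\\
$P_{2,4}^{2,2}$ & 6 & $8/(81\pi)$ & $140(34\gamma^3+\eta^2)$ & $b[1202,-1989,504]_\gamma$\\
$P_{3,4}^{2,2}$ & 7 & $128\sqrt2/(2835\pi)$ & $16[932,3262,4980,5151,2826,795,7,2]_r$ & $[8894,26682,30509,15940,5061,1418,326]_r$\\
\hline
\end{tabular}
\caption{The nineteen four-level surmises of Ref.~\onlinecite{Fremling}, written as
$P(r)=f(r)+r^{-2}f(1/r)$ with $f=c\,(XK_D+Yd^{-(D+1)/2})$. The abbreviations are those of
Eq.~\eqref{eq_abbr}, and $K_D$ is the elementary function fixed by Eqs.~\eqref{eq_Krec}
and~\eqref{eq_Kstart}. Brackets list coefficients from the highest power down, so
$[23,21,7]_r=23r^2+21r+7$. The first four rows are the main result.\label{tab_results}}
\end{table*}

Section~\ref{sec_surmise} sets up the problem and derives the general formula.
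Section~\ref{sec_results} applies it to each type of mixture, and the results are
collected in Table~\ref{tab_results}. The proof of the main result consists of
Sections~\ref{sec_surmise} and~\ref{sec_equal}, together with Appendix~\ref{app_expand},
where our short formulas are multiplied out into the published ones.

\section{The Wigner Surmise\label{sec_surmise}}

We first redo the reduction of Ref.~\onlinecite{AtasB} for a general weight.
Let the ordered levels $g_1<\dots<g_N$ have the density
\begin{equation}
Z^{-1}\,W(g)\,e^{-\sum_j g_j^2},\label{eq_ordered}
\end{equation}
where $W$ is translation invariant and homogeneous of degree $D\ge0$. The ordinary surmise
$P_\beta^N$ has $W\propto\prod_{i<j}(g_j-g_i)^\beta$. The gaps are $s_j=g_{j+1}-g_j$, and
$P(r)$, $r>0$, is the average of the densities of the $N-2$ ratios $s_{j+1}/s_j$.

Write $g_j=g_1+s_1x_j$, so that $x_1=0$ and $x_2=1$, and let $\bar g$ be the mean level.
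Then
\[
\sum_j g_j^2=N\bar g^2+\frac{s_1^2\,q}{N},\qquad q=\sum_{i<j}(x_i-x_j)^2 .
\]
The volume element is $s_1^{N-2}\,\dd\bar g\,\dd s_1\,\dd x_3\cdots\dd x_N$, and
$W(g)=s_1^DW(x)$. The integral over $\bar g$ is Gaussian and the one over $s_1>0$ is a
Gamma function. Hence $(x_3,\dots,x_N)$ has the density
\begin{equation}
\frac{\Gamma(m)}{2Z}\sqrt{\frac{\pi}{N}}\left(\frac Nq\right)^{m}W(x),
\qquad m=\frac{D+N-1}{2}.\label{eq_shape}
\end{equation}
Throughout we abbreviate
\begin{equation}
\begin{aligned}
\delta&=r+1, & t&=r-1, & b&=2r+1,\\
\gamma&=r^2+r+1,\ & d&=4\gamma-1,\ & \eta&=b(\gamma-3),
\end{aligned}\label{eq_abbr}
\end{equation}
and use $b^2=4\gamma-3$. For $N=3$ we have $x=(0,1,\delta)$ and $q=2\gamma$, so
\eqref{eq_shape} is already $P(r)$. A single block gives
$P_\beta^3\propto(r\delta)^\beta/\gamma^{1+3\beta/2}$, as in Ref.~\onlinecite{Atas}.

\subsection{Mixed Surmises}

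In the mixed surmise $P_{\vec\beta}^{\vec N}$ the eigenvalues form independent blocks
$\Lambda_a$, of size $N_a$ and index $\beta_a\ge0$, with a common Gaussian factor.
Their joint density is $Z^{-1}w(\lambda)e^{-\sum_j\lambda_j^2}$, where
\[
w(\lambda)=\prod_a\ \prod_{i<j\,\in\Lambda_a}|\lambda_i-\lambda_j|^{\beta_a}.
\]
The sorted eigenvalues follow \eqref{eq_ordered}, with $W$ the sum of $w$ over all $N!$
permutations of its arguments, and $D=\sum_a\beta_aN_a(N_a-1)/2$.

Now let $N=4$, and let the gaps of $x$ be $(1,r,u)$. Summing the six squared distances
gives
\[
q=3u^2+2bu+d .
\]
The reflection $\lambda\to-\lambda$ preserves the density and reverses the gaps. So
$s_3/s_2$ is distributed as the reciprocal of $s_2/s_1$, and only the latter has to be
computed. With $f^*(r)=r^{-2}f(1/r)$, Eq.~\eqref{eq_shape} gives
\begin{equation}
P=f+f^*,\qquad
f=\frac{2^D\sqrt\pi}{Z}\,\Gamma\!\left(\tfrac{D+3}{2}\right)\av{W},\label{eq_f}
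\end{equation}
where
\[
\av{\phi}=\int_0^\infty\phi\;q^{-(D+3)/2}\,\dd u .
\]

\subsection{The last integral}

Put $v=3u+b$, so that $\partial_uq=2v$ and $3q=v^2+8\gamma$. Then
\begin{equation}
\frac{\partial}{\partial u}\,\frac{v^k}{q^{(D+1)/2}}
=\frac{8k\gamma\,v^{k-1}-(D+1-k)\,v^{k+1}}{q^{(D+3)/2}}.\label{eq_derivative}
\end{equation}
For an integer $0\le k\le D$, the function being differentiated vanishes at $u=\infty$.
Writing $\epsilon=d^{-(D+1)/2}$ and integrating over $u>0$, we get
\begin{equation}
(D+1-k)\av{v^{k+1}}=8k\gamma\av{v^{k-1}}+b^k\epsilon .\label{eq_rec}
\end{equation}
This expresses every moment that we need through $\epsilon$ and $K_D=\av{1}$.

The same identity determines $K_D$. By $v^2=3q-8\gamma$ we have
$\av{v^2}=3K_{D-2}-8\gamma K_D$, so the case $k=1$ reads
\begin{equation}
8(D+1)\gamma K_D=3DK_{D-2}-b\,\epsilon,\qquad D\ge1.\label{eq_Krec}
\end{equation}
The starting values are
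\begin{equation}
K_0=\frac{\sqrt3-b/\sqrt d}{8\gamma},\qquad
K_{-1}=\frac{\tan^{-1}(\sqrt{8\gamma}/b)}{\sqrt{8\gamma}}.\label{eq_Kstart}
\end{equation}
The first is the integral of \eqref{eq_derivative} for $D=0$, $k=1$, where
$v/\sqrt q\to\sqrt3$ at infinity. The second is $\int_b^\infty\dd v/(v^2+8\gamma)$.

When the indices are integers, $W$ is a polynomial in $r$ and $v$ of degree at most $D$.
Applying \eqref{eq_rec} to each power of $v$ proves the following.

\emph{Every four-level mixed surmise with non-negative integer indices is $P=f+f^*$, with}
\begin{equation}
f=c\left(X\,K_D+Y\,d^{-(D+1)/2}\right).\label{eq_general}
\end{equation}
\emph{Here $c$ is a constant, $X$ and $Y$ are polynomials in $r$ with rational
coefficients, obtained from $W$ by \eqref{eq_rec}, and $K_D$ is the elementary function
given by \eqref{eq_Krec} and \eqref{eq_Kstart}.}

\section{Analytical Results\label{sec_results}}

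It remains to write down $W$ and $Z$. Let $\ell_i$ be the distance from the top level
$x_4$ to one of the lower three, and let $a_i$ be the distance between the other two:
\[
(a_i,\ell_i)=(1,\,u),\quad(\delta,\,u+r),\quad(r,\,u+\delta).
\]
These are the three ways of splitting four levels into pairs. The normalization $Z$ is a
product over the blocks. A single level contributes $\sqrt\pi$. For a pair, the rotation to
$(\lambda_1\pm\lambda_2)/\sqrt2$ gives
\begin{equation}
Z_{2,\beta}=\sqrt\pi\,2^{\beta/2}\,\Gamma\!\left(\tfrac{\beta+1}{2}\right).\label{eq_Z2}
\end{equation}
Larger blocks do not enter the main result. For them we use Mehta's
integral~\cite{Mehta}, by which a block of size $n$ and index $\beta\ge0$ contributes
\[
Z_{n,\beta}=\pi^{n/2}\,2^{-\beta n(n-1)/4}
\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)} .
\]
We write $[c_n,\dots,c_0]_y$ for the polynomial $\sum_kc_ky^k$.

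\subsection{One component mixtures}

For $P_\beta^4$ we have $W=24(r\delta\,\ell_1\ell_2\ell_3)^\beta$ and $D=6\beta$, where
\begin{align}
27\,\ell_1\ell_2\ell_3&=(v-b)(v+t)(v+r+2)\nonumber\\
&=v^3-3\gamma v-\eta .\label{eq_cubic}
\end{align}
The case $\beta=0$ is $f=12K_0/\pi$. For $\beta=1$, Eq.~\eqref{eq_rec} gives
$\av{v^3-3\gamma v-\eta}=-\eta K_6+(29\gamma-21)\epsilon/35$.

\subsection{Mixtures with an independent level}

A pair and a single level have $W=2(1+r^\beta+\delta^\beta)$. Thus, for every real
$\beta\ge0$, Eq.~\eqref{eq_shape} gives
\[
P_{\beta,0}^{2,1}(r)=
\frac{3^{(\beta+1)/2}\,\Gamma(1+\frac\beta2)}{2^{\beta+1}\sqrt\pi\,\Gamma(\frac{\beta+1}2)}\;
\frac{1+r^\beta+\delta^\beta}{\gamma^{1+\beta/2}} .
\]
For $P_{\beta,0}^{3,1}$ we have $D=3\beta$, and $W$ has one term for each choice of the
independent level:
\begin{align*}
W/6={}&(r\delta)^\beta+(a_1\ell_2\ell_3)^\beta\\
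&+(a_2\ell_1\ell_3)^\beta+(a_3\ell_1\ell_2)^\beta .
\end{align*}
Setting $u=(v-b)/3$ and applying \eqref{eq_rec} gives the three rows of this type in
Table~\ref{tab_results}.

\subsection{Equal $\beta$ mixtures $P_{\beta,\beta}^{2,2}$\label{sec_equal}}

We now prove the main result, which is Eqs.~(24)--(27) of Ref.~\onlinecite{Fremling}.

\emph{For $\beta=1,2,3,4$ and $r>0$ one has $P_{\beta,\beta}^{2,2}=h_\beta+h_\beta^*$, where}
\begin{align}
h_1&=\frac{\delta F_1}{4\gamma^2d^{3/2}},\label{eq_h1}\\
h_2&=\frac{3}{2\pi\gamma}\left(\sqrt3-\frac{bF_2}{d^{5/2}}\right),\\
h_3&=\frac{3\delta F_3}{64\gamma^4d^{7/2}},\\
h_4&=\frac{3}{2\pi\gamma^4}
\left(\frac{7\gamma^3+\eta^2}{3\sqrt3}-\frac{bF_4}{d^{9/2}}\right),\label{eq_h4}
\end{align}
\emph{with the polynomials}
\begin{align*}
F_1={}&[16,34,31,15]_r,\qquad F_2=[8,12,1]_\gamma,\\
F_3={}&[-256,-1408,-1248,8528,36816,79416,114220,\\
&\ \,119122,92358,53227,22107,6120,918]_r,\\
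F_4={}&[96,-544,2680,-3340,1783,-451,58,-3]_\gamma .
\end{align*}

Here $D=2\beta$, and each of the three pairings arises from eight permutations. So
$W=8S_\beta$, with $S_\beta=A^\beta+B^\beta+C^\beta$ and
\[
A=u,\qquad B=\delta(u+r),\qquad C=r(u+\delta).
\]
With $Z=Z_{2,\beta}^2$, Eq.~\eqref{eq_f} becomes
\[
f_\beta=\frac{4\,(2\beta+1)!!}{\Gamma(\frac{\beta+1}2)^2}\av{S_\beta},
\]
and the prefactor is $12$, $240/\pi$, $420$, $6720/\pi$ for $\beta=1,2,3,4$.

The three products satisfy $B=A+C$. This is Ptolemy's identity for four points on a line.
With $H=A^2+AC+C^2$, it gives
\begin{equation}
\begin{aligned}
S_1&=2B, & S_2&=2H,\\
S_3&=2B^3-3ABC,\quad & S_4&=2H^2,
\end{aligned}\label{eq_sums}
\end{equation}
the last being Candido's identity. In terms of $v$ we have $3A=v-b$, $3B=\delta(v+t)$, and
$3C=r(v+r+2)$. Multiplying out, as in \eqref{eq_cubic},
\begin{align*}
9H&=\gamma v^2+\eta v+\gamma^2,\\
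27ABC&=r\delta\,(v^3-3\gamma v-\eta).
\end{align*}
In each case we now read the moments from \eqref{eq_rec} and insert them into
\eqref{eq_sums}.

\paragraph{Surmise $P_{1,1}^{2,2}$:}
Here $\av v=\epsilon/3$, so
\begin{equation}
f_1=8\delta\av{v+t}=\tfrac83\,\delta\left(3tK_2+d^{-3/2}\right).\label{eq_f1}
\end{equation}

\paragraph{Surmise $P_{2,2}^{2,2}$:}
Here $\av v=\epsilon/5$ and $\av{v^2}=2\gamma K_4+b\epsilon/4$. Hence
$9\av H=3\gamma^2K_4+\frac3{20}b(3\gamma-4)\epsilon$, and
\begin{equation}
f_2=\frac8\pi\left(20\gamma^2K_4+b(3\gamma-4)\,d^{-5/2}\right).\label{eq_f2}
\end{equation}

\paragraph{Surmise $P_{3,3}^{2,2}$:}
Here $\av v=\epsilon/7$, $\av{v^2}=\frac43\gamma K_6+b\epsilon/6$, and
$\av{v^3}=(44\gamma-21)\epsilon/35$. Inserting these into
\[
27S_3/\delta=2\delta^2(v+t)^3-3r(v^3-3\gamma v-\eta)
\]
gives
\begin{equation}
f_3=\tfrac49\,\delta\left(35X_3K_6+Y_3\,d^{-7/2}\right),\label{eq_f3}
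\end{equation}
with
\begin{align*}
X_3&=8\gamma\delta^2t+2\delta^2t^3+3r\eta\\
&=[10,20,13,-13,-20,-10]_r,\\
Y_3&=(2\delta^2-3r)(44\gamma-21)+35b\delta^2t+30\delta^2t^2+45r\gamma\\
&=[188,282,128,51,41]_r .
\end{align*}

\paragraph{Surmise $P_{4,4}^{2,2}$:}
Here $\av v=\epsilon/9$, $\av{v^2}=\gamma K_8+b\epsilon/8$,
$\av{v^3}=(52\gamma-27)\epsilon/63$, and $\av{v^4}=4\gamma\av{v^2}+b^3\epsilon/6$.
Inserting these into
\[
81H^2=\gamma^2v^4+(\eta^2+2\gamma^3)v^2+\gamma^4+2\gamma\eta\,(v^3+\gamma v)
\]
gives
\begin{equation}
f_4=\frac{80}{243\pi}\left(504\gamma X_4K_8+bY_4\,d^{-9/2}\right).\label{eq_f4}
\end{equation}
Since $\eta^2=[4,-27,54,-27]_\gamma$, the polynomials are
\begin{align*}
X_4&=7\gamma^3+\eta^2=[11,-27,54,-27]_\gamma,\\
Y_4&=63(\eta^2+6\gamma^3)+84\gamma^2b^2+16\gamma(\gamma-3)(59\gamma-27)\\
&=[1910,-5217,4698,-1701]_\gamma .
\end{align*}

Equations \eqref{eq_f1}--\eqref{eq_f4} are the four distributions in closed form.
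Putting each over a common denominator (Appendix~\ref{app_expand}) gives $f_2=h_2$,
$f_4=h_4$, and
\begin{equation}
f_1=h_1+\frac{\sqrt3\,\delta t}{4\gamma^2},\qquad
f_3=h_3+\frac{3\sqrt3\,\delta X_3}{64\gamma^4}.\label{eq_fh}
\end{equation}
The two extra terms change sign under $*$, because the coefficient lists of $t$ and $X_3$
change sign when reversed. Therefore $f_\beta+f_\beta^*=h_\beta+h_\beta^*$ in all four
cases, which completes the proof.

\subsection{Distributions with mixed $\beta$}

Two pairs with indices $\alpha$ and $\beta$ have $D=\alpha+\beta$,
$Z=Z_{2,\alpha}Z_{2,\beta}$, and
\[
W=4\sum_{i=1}^3\left(a_i^\alpha\ell_i^\beta+a_i^\beta\ell_i^\alpha\right).
\]
Expanding in $v$ and applying \eqref{eq_rec} gives the last ten rows of
Table~\ref{tab_results}. No power above $v^4$ occurs in them. For example,
$(\alpha,\beta)=(0,1)$ has $W=4(v+2\delta)$ and $\av v=1/(2d)$, so
$f=2\sqrt2\,(4\delta K_1+1/d)/\pi$. For $(0,2)$ one finds $W=4q$, so $\av W=4K_0$. This
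explains why $P_{0,2}^{2,2}=P_0^4$.

As a check on the arithmetic, the fifteen rows outside the main result were compared with
Ref.~\onlinecite{Fremling} at $r=1$. They agree once four misprints in that paper are
corrected: $\delta^4$ should read $\gamma^4$ in its Eq.~(18), $d^2$ should read $\delta^2$
in its Eq.~(19), $+\pi$ should read $-\pi$ in its Eq.~(20), and $d_{443}^3$ should read
$d_{344}^4$ in its Eq.~(33).

\section{Summary and Discussion}

We derived the four equal-$\beta$ surmises of Ref.~\onlinecite{Fremling} from one change of
variables, the relation $B=A+C$, and the derivative \eqref{eq_derivative}. The same
derivative solves all four-level mixtures with non-negative integer indices and a common
Gaussian factor.

The derivation also accounts for the form of the answers. The denominator $d$ is the value
of $q$ when the top two levels meet, and $8\gamma=3d-b^2$ is the determinant of $q$. An
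arctangent can enter only through $K_{-1}$, hence only for odd $D$. Much of the length of
the published polynomials comes from expanding $K_D$ over a common denominator.

For five levels, Eq.~\eqref{eq_shape} leaves a double integral, which we have not treated.
How well these small mixtures approximate large matrices is a separate question, studied
numerically in Ref.~\onlinecite{Fremling}.

\appendix

\section{Expansion into the published polynomials\label{app_expand}}

This appendix contains only polynomial arithmetic. Four steps of \eqref{eq_Krec}, starting
from $K_0$, give
\begin{widetext}
\begin{align*}
96\gamma^2K_2&=3\sqrt3-bU_1d^{-3/2}, & U_1&=3d+4\gamma=[16,-3]_\gamma,\\
320\gamma^3K_4&=3\sqrt3-bU_2d^{-5/2}, & U_2&=d\,U_1+8\gamma^2=[72,-28,3]_\gamma,\\
8960\gamma^4K_6&=27\sqrt3-bU_3d^{-7/2}, & U_3&=9d\,U_2+160\gamma^3=[2752,-1656,360,-27]_\gamma,\\
80640\gamma^5K_8&=81\sqrt3-bU_4d^{-9/2}, & U_4&=3d\,U_3+1120\gamma^4=[34144,-28128,9288,-1404,81]_\gamma .
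\end{align*}
With these, Eqs.~\eqref{eq_f1}--\eqref{eq_f4} become
\begin{align*}
f_1&=\frac{\delta}{12\gamma^2}\left(3\sqrt3\,t+\frac{32\gamma^2-btU_1}{d^{3/2}}\right), &
f_2&=\frac{1}{2\pi\gamma}\left(3\sqrt3-b\,\frac{U_2-16\gamma(3\gamma-4)}{d^{5/2}}\right),\\
f_3&=\frac{\delta}{576\gamma^4}\left(27\sqrt3\,X_3+\frac{256\gamma^4Y_3-bX_3U_3}{d^{7/2}}\right), &
f_4&=\frac{1}{486\pi\gamma^4}\left(81\sqrt3\,X_4-b\,\frac{X_4U_4-160\gamma^4Y_4}{d^{9/2}}\right).
\end{align*}
The products that occur are
\begin{align*}
btU_1={}&[32,16,-6,-29,-13]_r,\\
\gamma^4Y_3={}&[188,1034,3136,6391,9609,11088,10050,7245,4191,1960,742,215,41]_r,\\
bX_3U_3={}&[20,50,46,-13,-53,-40,-10]_r\,[2752,8256,14856,15952,11904,5304,1429]_r\\
={}&[55040,302720,836512,1405840,1465872,694296,-511140,\\
&\ \,-1361574,-1420770,-935369,-406937,-110200,-14290]_r,\\
X_4U_4={}&[375584,-1231296,2705400,-2707020,1299807,-328779,42282,-2187]_\gamma .
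\end{align*}
\end{widetext}
The four numerators over the powers of $d$ are therefore $3F_1$, $3F_2$, $27F_3$, and
$729F_4$. This proves $f_2=h_2$, $f_4=h_4$, and \eqref{eq_fh}.

In the notation of Ref.~\onlinecite{Fremling}, $d=d_{443}$, $F_1=F_{1,1}^{2,2}$,
$2bF_2=F_{2,2}^{2,2}$, and $F_3=G_{3,3}^{2,2}$. With $p=\gamma-1=r^2+r$, we also have
\begin{align*}
X_4={}&11\gamma^3-27p^2=[11,33,39,23,39,33,11]_r,\\
F_4={}&[96,128,1432,5260,7703,5514,1953,279]_p\\
={}&[96,672,2144,4128,6712,11736,22172,36224,\\
&\ \,46551,45581,33883,18731,7467,1953,279]_r,
\end{align*}
which are $E_{4,4}^{2,2}$ and $F_{4,4}^{2,2}$. The operation $*$ reverses the coefficient
lists in $r$, and so supplies the terms of that paper that contain $d_{344}=3r^2+4r+4$.

\end{document}
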